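# Automatic identification of curve shapes: short proofs and a counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao et al. (2020) identify the shape of a regression curve by penalizing the positive and negative parts of the first two derivatives of a quadratic spline. We give short, self-contained proofs of their asymptotic results, with one necessary correction. The errors have bounded variance, the design density is bounded away from zero and infinity, the second derivative is Hölder of order above 1/2, and the knots and tuning parameters obey the original rate conditions. The optimal convergence rate and the detection of sign changes are proved as originally stated. Identification of an increasing convex curve is proved when the second derivative is positive on the closed interval. This proviso cannot be dropped: for the strictly increasing, strictly convex curve $x+x^7$ and an admissible tuning, the estimator fails to be convex with probability approaching one. Without the proviso, identification is proved under a much heavier penalty.

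*Keywords:* Exact penalty; Nonparametric regression; Quadratic spline; Shape identification; Shape-preserving approximation

## 1. Introduction

Biologists sort the ultrasonic calls of mice by the shapes of their frequency contours. One experiment can yield thousands of contours, so the shapes must be read off automatically. For this purpose Gao et al. (2020) proposed a penalized spline that estimates a curve and decides, in the same computation, whether it is monotone and whether it is convex or concave. Their Theorem 1 asserts that an increasing convex curve is recognized with probability approaching one and is estimated at the optimal rate. Their Theorem 2 treats curves whose derivatives change sign.

When the shape is known in advance, the asymptotics of constrained splines have been studied by Wang and Shen (2013) and Lebair and Shen (2015). When it is unknown, weights in the style of the adaptive lasso (Zou, 2006) can select it, as in the sign discovery method of Fang and Meinshausen (2012). For the present estimator, the only proof we know is the original one. It uses six lemmas, imported bounds on spline Gram matrices and on uniform convergence of derivatives, explicit matrix inverses, and a separate modification of the fit for each type of wrong sign.

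The proof given here needs two elementary lemmas and no matrix calculations. First, taking the median of two tangents and a chord produces an accurate spline with all the shape properties of the true curve. Every penalty term with a diverging weight vanishes at this spline, so one comparison gives the rate for all shapes. Second, three-point interpolation converts mean square bounds into uniform bounds on derivatives, which detects sign changes. Third, a positive second derivative makes convexity of the fit automatic, and monotonicity then has to be checked at only one endpoint.

One qualification concerns the words "increasing and convex" in part (I) of the original Theorem 1. If they mean $f'>0$ and $f''>0$ on $[0,1]$, we prove the whole theorem, under weaker tuning conditions and allowing $f'(0)=0$. If they allow $f''$ to vanish, even at a single point, we do not prove part (I) as stated, because it is false. We give a counterexample and a replacement with heavier penalties.

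Several ingredients have precedents. Monotone and convex spline approximation of the order we need is classical (DeVore, 1977; Beatson, 1981; Hu, 1993; Kopotun et al., 2008), and Huynh (1993) used medians to reconcile monotonicity with accuracy. Our Lemma 1 is a direct construction that preserves both shapes at once on the given knots. The rate argument is the usual basic inequality for penalized least squares (Bühlmann and van de Geer, 2011). The endpoint argument is the Slater-point argument for exact penalties (see Han and Mangasarian, 1979). The counterexample uses local contrasts of the kind found in tests of convexity (Dümbgen and Spokoiny, 2001).

Section 2 defines the estimator, Section 3 states the results, and Section 4 discusses what remains open. Appendix A contains the complete proof of Theorems 1–2. Appendix B, which is not used in that proof, treats curves whose second derivative may vanish.

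## 2. Penalized estimation for shape identification

We observe $Y_i=f(X_i)+\varepsilon_i$, $i=1,\dots,n$, with $X_i\in[0,1]$. The knots $0=t_0<t_1<\dots<t_{k+1}=1$ divide $[0,1]$ into cells. Let $\mathcal S$ be the $(k+3)$-dimensional space of $C^1$ functions that are quadratic on each cell. For $s\in\mathcal S$ or $s=f$, put
$$
p_1(s)=\sup\,(s')^+,\quad p_2(s)=\sup\,(s')^-,\quad p_3(s)=\sup\,(s'')^+,\quad p_4(s)=\sup\,(s'')^-,
$$
where $s''$ is taken cell by cell. For a spline, let $\gamma$ list the values of $s'$ at the knots and $\delta$ the values of $s''$ on the cells. The four quantities are then $\|\gamma^+\|_\infty$, $\|\gamma^-\|_\infty$, $\|\delta^+\|_\infty$ and $\|\delta^-\|_\infty$.

Let $u\in\mathcal S$ be the unpenalized least squares fit, and set $\omega_\ell=1/p_\ell(u)$. Given $\lambda_1,\lambda_2>0$, the estimator $\hat f$ minimizes
$$
\sum_{i=1}^n\{Y_i-s(X_i)\}^2+\lambda_1\{\omega_1p_1(s)+\omega_2p_2(s)\}+\lambda_2\{\omega_3p_3(s)+\omega_4p_4(s)\}\tag{1}
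$$
over $\mathcal S$. Its derivative vectors are denoted by $\hat\gamma$ and $\hat\delta$.

As usual for adaptive weights, $1/0=\infty$ and $\infty\cdot0=0$. Thus $p_\ell(u)=0$ forces $p_\ell(\hat f)=0$. Criterion (1) is equation (A.3) of Gao et al. (2020), on which their proofs and tuning rates are based. Their display (3) brackets the penalty inside the sum over $i$, which we read as a misprint.

## 3. Asymptotic properties

Write $a_n\lesssim b_n$ if $a_n/b_n$ is bounded above, and $a_n\asymp b_n$ if also $b_n\lesssim a_n$. Conditions C1–C3 are those of Gao et al. (2020), with the independence of the design made explicit. Condition C4 collects their assumptions on knots and tuning.

- **C1.** The errors are independent of each other and of the design, with mean zero and variances at most $c_0<\infty$.
- **C2.** The $X_i$ are independent, with a common density bounded away from zero and infinity on $[0,1]$.
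- **C3.** The function $f''$ is Hölder continuous of order $\nu>1/2$. Put $r=\min(3,2+\nu)$, so that $r>5/2$.
- **C4.** We have $k\asymp n^{1/(2r+1)}$ and $\lambda_2\lesssim\lambda_1\lesssim k\lambda_2$. The knots are either nonrandom with all spacings of order $1/k$, or the $j/(k+1)$ sample quantiles of the design.

**Theorem 1.** *Assume C1–C4, and let $f'\ge0$ and $f''\ge0$ on $[0,1]$.*

*(I) If $f''>0$ on $[0,1]$ and $\lambda_2/k\to\infty$, then $P\{\|\hat\gamma^-\|_\infty=0,\ \|\hat\delta^-\|_\infty=0\}\to1$.*

*(II) If $\lambda_2\lesssim k^{r-3/2}$, then $n^{-1}\sum_{i=1}^n\{\hat f(X_i)-f(X_i)\}^2=O_p(n^{-2r/(2r+1)})$.*

The original asks for $\lambda_2/(k\log n)\to\infty$ and $\lambda_2/n\to0$ in (I), and for $\lambda_2=o(k^{r-3/2})$ in (II). Both of our tuning conditions are weaker. Part (I) covers the increasing convex curve $1+5\exp(0.7x^2)$ of the original simulation study, whose slope vanishes at zero. The other three sign patterns follow from the reflections $f\mapsto-f$ and $x\mapsto1-x$.

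**Theorem 2.** *Assume C1–C4, with no restriction on the shape of $f$.*

*(I) Let $\lambda_2=o(k^{2r-3})$.*

- *(i) If $f'$ takes both signs, then $P\{\|\hat\gamma^+\|_\infty=0\text{ or }\|\hat\gamma^-\|_\infty=0\}\to0$.*
- *(ii) If $f''$ takes both signs, then $P\{\|\hat\delta^+\|_\infty=0\text{ or }\|\hat\delta^-\|_\infty=0\}\to0$.*

*(II) If $\lambda_2\lesssim k^{r-3/2}$, then the rate in Theorem 1(II) holds.*

This contains the original Theorem 2. The next result describes what happens when the condition $f''>0$ is removed from Theorem 1(I).

**Theorem 3.** *Assume C1–C4.*

*(I) Take $f(x)=x+x^7$, $\nu=1$, a uniform design, standard normal errors, equally spaced knots and $\lambda_1=\lambda_2=k(\log n)^2$. Then $P\{\|\hat\delta^-\|_\infty=0\}\to0$.*

*(II) If $f'\ge0$ and $f''\ge0$ on $[0,1]$, and $\lambda_2^2/(k^6\lambda_1)\to\infty$, then $P\{\|\hat\gamma^-\|_\infty=0,\ \|\hat\delta^-\|_\infty=0\}\to1$.*

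The curve in (I) is strictly increasing and strictly convex, as the original proof assumes, and the tuning meets every condition of the original Theorem 1. That proof breaks at its display (A.16), which bounds the largest second derivative of a spline difference from below by a constant times $k^{3/2}$ times the Euclidean norm of its coefficients. No such bound holds in general: for $x^2$, the two sides have orders $1$ and $k^2$.

Part (II) applies, for example, when $\lambda_1=\lambda_2$ and $k^6\ll\lambda_2\ll n$. This is a nonempty part of the range in the original Theorem 1(I), since $2r+1>6$. It lies outside the range in which we prove the optimal rate.

## 4. Conclusion and discussion

Under C1–C4 and the stated tuning rates, the convergence rate and the detection of sign changes follow from a single comparison with a shape-preserving spline. They hold however flat the curve is. Exact identification is more delicate, because on a long, nearly linear stretch the noise can favor a concave bend by more than the penalty charges for it.

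We have not determined which zeros of $f''$ are harmless under the original tuning, and we do not claim that the threshold in Theorem 3(II) is sharp. Like the original theory, our results concern nonrandom tuning parameters.

## Appendix A. Proof of Theorems 1–2

### A.1. Notations

Let $\langle g,h\rangle=\sum_i g(X_i)h(X_i)$ and $\|g\|^2=\langle g,g\rangle$, with the same notation for data vectors. The letters $c,C$ denote positive nonrandom constants that do not depend on $n$ and may change between occurrences. We write "w.h.p." for "with probability approaching one", and we often use $n\asymp k^{2r+1}$.

The empirical distribution function of the design is uniformly within $O_p(n^{-1/2})=o_p(1/k)$ of the true one (Dvoretzky et al., 1956). By C2 and C4, the following therefore hold w.h.p., and we assume them throughout.

- Every cell has length between $c/k$ and $C/k$.
- Every interval $I\subset[0,1]$ at least one fifth as long as the shortest cell contains between $cn|I|$ and $Cn|I|$ design points.

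Since $u$ is the orthogonal projection of $Y$ onto $\mathcal S$, criterion (1) differs by a constant from the nonnegative convex function
$$
Q(s)=\|s-u\|^2+\lambda_1\{\omega_1p_1(s)+\omega_2p_2(s)\}+\lambda_2\{\omega_3p_3(s)+\omega_4p_4(s)\}.
$$
Each $p_\ell$ is convex and 1-Lipschitz with respect to the supremum norm of the derivative it involves.

### A.2. Some useful lemmas

Lemma 1 supplies the comparison spline, and Lemma 2 controls derivatives. Both are deterministic and are proved in Section A.5.

**Lemma 1.** *There is an $s^*\in\mathcal S$ such that $\|s^*-f\|_\infty\le Ck^{-r}$, and $p_\ell(s^*)=0$ for every $\ell$ with $p_\ell(f)=0$.*

**Lemma 2.** *For all $s\in\mathcal S$ and $j=0,1,2$,*
$$
\|s^{(j)}\|_\infty\le Ck^{j-r}\|s\|,\qquad \|s^{(j)}-f^{(j)}\|_\infty\le Ck^{j-r}(\|s-f\|+1).
$$

In particular, $\|\cdot\|$ is a norm on $\mathcal S$, so $u$ and $\hat f$ exist and are unique.

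By Lemma 1, $\|s^*-f\|\le C\sqrt n\,k^{-r}\le C\sqrt k$. The spline $u-s^*$ is the projection of $(f-s^*)+\varepsilon$ onto $\mathcal S$. Given the design, the projection of $\varepsilon$ has expected squared norm at most $c_0(k+3)$. These facts and Lemma 2 give
$$
\|u-s^*\|+\|s^*-f\|=O_p(\sqrt k),\qquad \|u^{(j)}-f^{(j)}\|_\infty=O_p(k^{j+1/2-r})=o_p(1),\quad j=1,2.\tag{A.1}
$$

### A.3. Proof of Theorem 1

**(I)** Let $m=\min f''>0$. By (A.1), $u''\ge m/2$ w.h.p. Then $\omega_4=\infty$, so $\hat f$ is convex. It remains to show that $\hat f'(0)\ge0$.

Put $a=p_2(u)$, which is $O_p(k^{3/2-r})$ by (A.1). If $a=0$, then $\omega_2=\infty$ and we are done. This case occurs w.h.p. when $f'(0)>0$.

Otherwise $u'(0)=-a<0$. Choose a constant $M$ with $\lambda_2\le(M-3)\lambda_1$ for all $n$, and modify $u$ on the first cell:
$$
v(x)=u(x)-\frac{Ma}{2t_1}\{(t_1-x)^+\}^2 .
$$
Then $v\in\mathcal S$, $v'(0)=(M-1)a$ and $v'(1)=u'(1)$. Since $Ma/t_1=O_p(k^{5/2-r})=o_p(1)$, we have $0\le v''\le u''$ w.h.p. Hence $v$ is convex, $p_1(v)=p_1(u)$ and $p_3(v)\le p_3(u)$. Also
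$$
\|v-u\|^2\le C(n/k)(a/k)^2=O_p(k).
$$

The convex functional
$$
G(s)=\|s-u\|^2+\lambda_1\omega_1p_1(s)+\lambda_2\omega_3p_3(s)-\lambda_1s'(0)/a
$$
agrees with $Q$ on convex splines with $s'(0)\le0$. Because $\lambda_1/k\to\infty$, w.h.p.
$$
G(v)\le\|v-u\|^2+\lambda_1+\lambda_2-(M-1)\lambda_1\le\|v-u\|^2-\lambda_1<0 .
$$
Suppose that $\hat f'(0)<0$. For small $\tau>0$, the spline $s_\tau=(1-\tau)\hat f+\tau v$ is convex and has $s_\tau'(0)<0$. Since $Q\ge0$,
$$
Q(s_\tau)=G(s_\tau)\le(1-\tau)Q(\hat f)+\tau G(v)<Q(\hat f),
$$
which contradicts the definition of $\hat f$.

**(II)** This argument makes no assumption on the shape of $f$. Consider the four penalty terms in the inequality $Q(\hat f)\le Q(s^*)$.

- If $p_\ell(f)=0$, the $\ell$th term is zero at $s^*$ by Lemma 1 and is nonnegative at $\hat f$. It can be discarded.
- If $p_\ell(f)>0$, then $\omega_\ell\le2/p_\ell(f)$ w.h.p. by (A.1). By Lemma 2, $|p_\ell(s^*)-p_\ell(\hat f)|\le Ck^{j-r}\|\hat f-s^*\|$, where $j$ is the order of the derivative in $p_\ell$.

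Thus w.h.p., with $A=C(\lambda_1k^{1-r}+\lambda_2k^{2-r})\lesssim\lambda_2k^{2-r}$,
$$
\|\hat f-u\|^2-\|s^*-u\|^2\le A\|\hat f-s^*\|\le A\big(\|\hat f-u\|+\|s^*-u\|\big).
$$
Factoring the left side gives $\|\hat f-u\|\le\|s^*-u\|+A$. By (A.1),
$$
\|\hat f-f\|=O_p\big(\sqrt k+\lambda_2k^{2-r}\big).\tag{A.2}
$$
If $\lambda_2\lesssim k^{r-3/2}$, then $n^{-1}\|\hat f-f\|^2=O_p(k/n)=O_p(n^{-2r/(2r+1)})$. ∎

### A.4. Proof of Theorem 2

Part (II) has just been proved. For part (I), Lemma 2 and (A.2) give
$$
\|\hat f'-f'\|_\infty=O_p\big(k^{3/2-r}+\lambda_2k^{3-2r}\big)=o_p(1).\tag{A.3}
$$
If $f'$ has opposite signs at two points, then w.h.p. so does $\hat f'$. This proves (i).

If $f''$ takes both signs, there are $x_1<x_2$ and $x_3<x_4$ with $f'(x_1)<f'(x_2)$ and $f'(x_3)>f'(x_4)$. By (A.3), $\hat f'$ satisfies the same two inequalities w.h.p. Then $\hat f''$ takes both signs, which proves (ii). ∎

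### A.5. Proof of Lemmas 1 and 2

By C3, the quadratic Taylor polynomial $q$ of $f$ at any point $x$ satisfies
$$
|f^{(j)}(y)-q^{(j)}(y)|\le C|y-x|^{r-j},\qquad j=0,1,2.\tag{A.4}
$$

**Proof of Lemma 1.** Set $t_j=0$ for $j<0$ and $t_j=1$ for $j>k+1$. Let $\xi_j=(t_{j-1}+t_j)/2$ for $0\le j\le k+2$. We use three textbook facts about the quadratic B-spline basis $B_0,\dots,B_{k+2}$ of $\mathcal S$ (de Boor, 2001).

- (a) The $B_j$ are nonnegative and sum to one, and $B_j$ vanishes outside $[t_{j-2},t_{j+1}]$.
- (b) If $s=\sum_j\beta_jB_j$, then $s'(t_j)=(\beta_{j+1}-\beta_j)/(\xi_{j+1}-\xi_j)$ for $0\le j\le k+1$.
- (c) The $j$th coefficient of a quadratic polynomial $q$ equals $q(t)+q'(t)(\xi_j-t)$, both for $t=t_{j-1}$ and for $t=t_j$.

Let $T_j(x)=f(t_j)+f'(t_j)(x-t_j)$ be the tangent to $f$ at $t_j$. Define $s^*=\sum_j\beta_j^*B_j$ by
$$
\beta_j^*=\operatorname{median}\Big\{T_{j-1}(\xi_j),\ T_j(\xi_j),\ \frac{f(t_{j-1})+f(t_j)}2\Big\}.
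$$

*Accuracy.* Fix $x$, and let $q$ be the Taylor polynomial at $x$. If $B_j(x)\ne0$, then by (c) and (A.4) both tangent values are within $Ck^{-r}$ of the $j$th coefficient of $q$. So is the median, which lies between them. By (a), $|s^*(x)-f(x)|=|s^*(x)-q(x)|\le Ck^{-r}$.

*Monotonicity.* If $f'\ge0$, the first and third entries of the median are at least $f(t_{j-1})$, while the second and third are at most $f(t_j)$. Hence $f(t_{j-1})\le\beta_j^*\le f(t_j)$. The coefficients are therefore nondecreasing, and $(s^*)'\ge0$ by (b).

*Convexity.* If $f''\ge0$, the chord lies above both tangents at $\xi_j$, so $\beta_j^*=\max\{T_{j-1}(\xi_j),T_j(\xi_j)\}$. The map $t\mapsto f(t)+f'(t)(\xi_j-t)$ has derivative $f''(t)(\xi_j-t)$, so it is nondecreasing before $\xi_j$ and nonincreasing after it. Consequently $\beta_j^*=\max_iT_i(\xi_j)$. The coefficients are thus the values of the convex function $\max_iT_i$ at the points $\xi_j$. The slopes in (b) are then nondecreasing, so $s^*$ is convex.

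Replacing $f$ by $-f$ replaces $s^*$ by $-s^*$, which gives the remaining two cases. ∎

**Proof of Lemma 2.** Divide a cell into five equal parts. The first, third and fifth parts each contain at least $cn/k\ge ck^{2r}$ design points. Each therefore contains a point at which $|s-f|\le Ck^{-r}\|s-f\|$, and these three points are at least $c/k$ apart.

Let $q$ be the Taylor polynomial of $f$ at the center of the cell. By (A.4), the quadratic $s-q$ is at most $Ck^{-r}(\|s-f\|+1)$ in absolute value at the three points. Lagrange's interpolation formula gives
$$
|(s-q)^{(j)}|\le Ck^{j-r}(\|s-f\|+1)
$$
on the cell. Another use of (A.4) proves the second inequality. The first follows from the same argument with $f$ and $q$ replaced by zero, in which case the term $+1$ does not arise. ∎

## Appendix B. Proof of Theorem 3

### B.1. Proof of part (I)

Here $r=3$ and $n\asymp k^7$. We construct a local test of convexity and use it at two scales.

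*Step 1: the test function.* Let $L\lesssim k^{-1/2}$ be a positive integer multiple of $1/(k+1)$, and let $J=\lceil\log n\rceil$. For large $n$, the interval $[0,9JL]$ lies in $[0,1]$. Divide it into $J$ blocks of length $9L$.

On the three thirds of a block, place quadratic B-splines $\phi_1,\phi_2,\phi_3\in\mathcal S$ with knot spacing $L$, scaled so that $\langle\phi_i,1\rangle=1$. The point counts in Section A.1 give $\|\phi_i^{(j)}\|_\infty\le C/(nL^{j+1})$ for $j=0,1,2$. With the Cauchy–Schwarz inequality they also give $\|\phi_i\|\ge c(nL)^{-1/2}$.

Since $\langle\phi_1,x\rangle<\langle\phi_2,x\rangle<\langle\phi_3,x\rangle$, there is a $\theta\in(0,1)$ for which
$$
h=\theta\phi_1-\phi_2+(1-\theta)\phi_3
$$
is orthogonal to all affine functions. Note that $\sum_i|h(X_i)|=2$ and $\|h\|\ge c(nL)^{-1/2}$.

If $s$ is convex, subtract from it the line that meets it at the two ends of the middle third. The difference has the same weak sign pattern $+,-,+$ as $h$, so $\langle s,h\rangle\ge0$. For general $s\in\mathcal S$, apply this to the convex function $s+p_4(s)(x-x_0)^2/2$, where $x_0$ is the left end of the block. This gives
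$$
\langle s,h\rangle\ge-81L^2p_4(s).\tag{B.1}
$$

Given the design, the variables $\langle\varepsilon,h\rangle/\|h\|$ for the $J$ blocks are independent standard normals. W.h.p. at least one is below $-1$, and we select such a block. Moreover,
$$
|\langle f,h\rangle|=|\langle x^7,h\rangle|\le2(9JL)^7=o\{(nL)^{-1/2}\},
$$
because $(JL)^7(nL)^{1/2}\lesssim J^7k^{-1/4}\to0$. Since $h\in\mathcal S$, w.h.p.
$$
\langle u,h\rangle=\langle Y,h\rangle\le-c(nL)^{-1/2}.\tag{B.2}
$$

*Step 2: the weights.* Take $L=1/(k+1)$. Then (B.1) and (B.2) give $p_4(u)\ge c/k$, so $\omega_4\le Ck$ w.h.p. Also $\omega_1,\omega_3\le C$ w.h.p. by (A.1).

*Step 3: failure of convexity.* Now take $L\asymp k^{-1/2}$ and the corresponding $h$. Since $f'\ge1$ and $\lambda_2=o(k^3)$, (A.3) gives $\hat f'\ge1/2$ w.h.p. Thus $p_2(\hat f-\tau h)=0$ for small $\tau>0$. By Step 2 and the derivative bounds in Step 1,
$$
0\le Q(\hat f-\tau h)-Q(\hat f)\le2\tau\langle u-\hat f,h\rangle+\tau^2\|h\|^2+\frac{C\tau\lambda_2k}{nL^3}.
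$$
Divide by $\tau$, let $\tau\downarrow0$, and use (B.2). For large $n$,
$$
\langle\hat f,h\rangle\le-ck^{-13/4}+Ck^{-7/2}(\log n)^2<0 .
$$
By (B.1), $p_4(\hat f)>0$ w.h.p. ∎

### B.2. Proof of part (II)

Put $b=\max\{p_2(u),p_4(u)\}$ and $d=\max\{p_2(\hat f),p_4(\hat f)\}$. By (A.1), $\sqrt n\,b=O_p(k^3)$. Suppose that $d>0$, which forces $b>0$.

Define $w\in\mathcal S$ by $w(0)=\hat f(0)$ and
$$
w'(t_j)=\max\{0,\hat f'(t_0),\dots,\hat f'(t_j)\}.
$$
Then $p_2(w)=p_4(w)=0$ and $p_1(w)=p_1(\hat f)$. Also $p_3(w)\le p_3(\hat f)$, because $w'(t_{j+1})-w'(t_j)\le\{\hat f'(t_{j+1})-\hat f'(t_j)\}^+$. Finally $0\le w'-\hat f'\le d$ at the knots, and hence everywhere, so $\|w-\hat f\|\le\sqrt n\,d$.

Move from $\hat f$ to $(1-\tau)\hat f+\tau w$. By convexity, the first and third penalty terms do not increase. The second and fourth together decrease by at least $\tau\min(\lambda_1,\lambda_2)\,d/b$. Since $\hat f$ minimizes $Q$, letting $\tau\downarrow0$ gives
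$$
\min(\lambda_1,\lambda_2)\,d/b\le2\|\hat f-u\|\sqrt n\,d .
$$
Now $\|\hat f-u\|^2\le Q(\hat f)\le Q(u)\le2\lambda_1+2\lambda_2\le C\lambda_1$. Therefore $d>0$ implies
$$
\lambda_2/\sqrt{\lambda_1}\le C\sqrt n\,b=O_p(k^3).
$$
This event has probability tending to zero when $\lambda_2^2/(k^6\lambda_1)\to\infty$. ∎
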